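\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfq}{\mathsf q}
\newcommand{\hp}{\widehat{\mathsf p}}
\newcommand{\hq}{\widehat{\mathsf q}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Rem}[Th]{Remark}
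\newtheorem{As}[Th]{Assumption}

\title{The Curse of Dimensionality Returns in Self-Distillation\\ with an Unconstrained Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-distillation fits a one-step generator together with a velocity field that acts as its teacher. For data lying on a low-dimensional surface in $\R^D$ up to Gaussian noise of level $\sigma$, the empirical risk minimizer is known to avoid the curse of dimensionality when both components have limited capacity. We ask whether it is enough to limit the generator, and show that it is not. When the generators are exact flow maps, minimizing over an unconstrained teacher turns the objective into that of a GAN: the Jensen--Shannon divergence from the sample, integrated over noise levels. We find the exact asymptotics of its minimizer. If $D^8\le n\le e^{o(\sqrt D)}$, the 2-Wasserstein error is $(1+o(1))\,3\sigma\sqrt D/(2\log_2 n)$. This holds for every surface and every well-specified class with a free noise level, even when that level is the only unknown parameter. If the noise level is known instead, the covariance of a well-spread surface is soft-thresholded at $3\sigma^2/\log_2 n$, and a smooth curve can collapse to a point. In fixed dimension, the one-parameter estimator with the linear interpolant has error of exact order $n^{-1/D}$.
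\end{abstract}

\section{Introduction}

One-step generative models replace the numerical integration of a probability flow by a single evaluation of its flow map \citep{song2023}. In self-distillation \citep{boffi2025}, this map is trained along with a velocity field. The field, called the \emph{teacher}, is fitted to the data by flow matching. The map, called the \emph{generator}, is linked to the teacher by a consistency penalty.

\citet{yakovlev2026} studied the joint empirical risk minimizer for data obtained by adding Gaussian noise to a $\beta$-smooth $d$-dimensional surface in $\R^D$. For the linear interpolant, its 2-Wasserstein error was bounded by $D^{O(1)}n^{-\beta/(5\beta+2d)}$, up to logarithms and a noise-dependent constant. The generator in that work is an unrolled Heun scheme for the teacher, so one capacity constraint applies to both components.

The objective does not require this link, and \citet{boffi2025} point out that the two components may be separate models. Only the generator is used after training, and the assumption on the data is itself a statement about a generator. One might therefore hope that a small generator class suffices, with the penalty passing its simplicity on to the teacher. We ask:

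\begin{quote}
\centering
\textit{Does self-distillation avoid the curse of dimensionality\\ if only the generator is constrained?}
\end{quote}

To isolate the role of the teacher, we let the generator range over exact flow maps of laws from the model, the true one included. There is then no approximation or discretization error, and the generator is unable to memorize the sample.

\head{Contributions.} The answer is negative, and the failure can be described exactly.
\begin{enumerate}
\item An unconstrained teacher learns the mixture of the sample and the generated law. The remaining objective is a Jensen--Shannon divergence integrated over noise levels (Theorem \ref{th:js}). Thus a joint minimization has the same solutions as an adversarial game.
\item In high dimension, this objective reduces to matching the mean and a \emph{deflated} covariance. The deflation is an explicit multiple of $1/\log n$ (Theorem \ref{th:exp}).
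\item As a result, the 2-Wasserstein error is an explicit constant times $\sqrt D/\log n$, regardless of $d$, $\beta$ and the size of the generator class (Theorem \ref{th:noise}). Knowing the noise level does not help: the deflation then acts on the surface, which collapses below a sharp sample size threshold (Theorem \ref{th:surface}).
\item In fixed dimension, a one-parameter generator converges at the exact rate $n^{-1/D}$ or $n^{-2/D}$, depending on the interpolant (Theorem \ref{th:fixed}).
\end{enumerate}

\head{Notation.} We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. Unless stated otherwise, constants depend only on the parameters $\sigma$, $\smin$ and $\lambda$ introduced below. The symbol $o_\p(1)$ denotes a quantity tending to zero in probability. For a law $\sfp$ on $\R^D$, we put $\sfp^{(s)}=\sfp*\cN(0,s^2I_D)$, and we identify laws with their densities. The empirical measure of the sample is $\hp$.

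\subsection{Other Related Works}

\noindent\textbf{Jensen--Shannon objectives.}\quad
The Jensen--Shannon divergence is the value of the original GAN game \citep{goodfellow2014}. Its noisy versions were studied by \citet{arjovsky2017} and \citet{wang2023}. Closest to Theorem \ref{th:js} is the work of \citet{jayashankar2025}, who train one-step generators on skew Jensen--Shannon divergences by estimating scores of mixtures of real and generated data. There the divergence is chosen by design, whereas here it emerges from a flow map objective. Our derivation uses the de Bruijn identity for this divergence \citep{sanchez2012} and the integration by parts that \citet{kingma2023} applied to weighted diffusion losses.

\head{Unconstrained discriminators.} GANs with overly rich discriminators are known to generalize poorly \citep{arora2017}. For quadratic Wasserstein GANs this happens even with Gaussian generators \citep{feizi2020,zhu2019}, and \citet{bai2019} obtain polynomial bounds by adapting the discriminator to the generator class. These results do not apply to the present objective, which includes noise levels at which the smoothed sample is accurate. The level at which it stops being accurate is the soft-covering threshold \citep{han1993}, described for kernel density estimators by \citet{biroli2024}. Our main task is to determine how this threshold moves the minimizer. We know of no earlier sharp asymptotics for the minimizer, either in self-distillation or in noisy Jensen--Shannon GANs.

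\head{Flow map training.} \citet{shen2026} and \citet{nath2026} study stationary points and stability of training procedures for flow maps. Like \citet{yakovlev2026}, we consider global minimizers of the empirical risk.

\section{Preliminaries and notations}

\noindent\textbf{Norms and smoothness.}\quad
The Euclidean norm is $\|\cdot\|$. For matrices and tensors, $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. If $A$ is symmetric, $A_+$ is obtained by replacing its negative eigenvalues with zeros. The class $\mathcal H^\beta([0,1]^d,\R^D,H)$ consists of maps whose coordinates have $\beta$-H\"older norm at most $H$.

\head{Stochastic interpolants.} Let $X_0\sim\cN(0,I_D)$ and $X_1\sim\sfq$ be independent, and put $X_t=\alpha_tX_0+\beta_tX_1$ \citep{albergo2025}. Denote the law of $X_t$ by $\sfq_t$, and let $b_\sfq(x,t)=\E[\dot X_t\mid X_t=x]$. We consider the three standard interpolants, and attach a weight function to each:
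\[
\begin{array}{l|ccc}
 & \alpha_t & \beta_t & w(s)\\ \hline
\text{linear} & 1-t & t & 1\\
\text{trigonometric} & \cos(\pi t/2) & \sin(\pi t/2) & \pi/2\\
\text{diffusion} & \sqrt{1-t^2} & t & s/\sqrt{1+s^2}
\end{array}
\]
We write $w_\infty=\lim_{s\to\infty}w(s)$. If $\sfq$ is a compactly supported law convolved with a nondegenerate isotropic Gaussian, then $b_\sfq$ is Lipschitz in space, uniformly in time. Its flow map $\Psi^\sfq_{0,t}$ solves $\partial_t\Psi^\sfq_{0,t}=b_\sfq(\Psi^\sfq_{0,t},t)$ with $\Psi^\sfq_{0,0}=\mathrm{id}$, and $\Psi^\sfq_{0,t}(X_0)\sim\sfq_t$.

\head{Self-distillation.} Given a sample $Y_1,\dots,Y_n$ and a fixed $\lambda>0$, the empirical risk of a generator $\Psi$ and a teacher $b$ is
\begin{equation}\label{eq:risk}
\widehat{\mathcal L}(\Psi,b)=\frac1n\sum_{i=1}^n\ell_{FM}(b,Y_i)+\lambda\int_0^1\E\|\partial_t\Psi_{0,t}(X_0)-b(\Psi_{0,t}(X_0),t)\|^2\,\dd t,
\end{equation}
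where $\ell_{FM}(b,y)=\int_0^1\E[\|b(X_t,t)-\dot X_t\|^2\mid X_1=y]\,\dd t$. For $\lambda=1$, this is the objective of \citet{yakovlev2026} without early stopping. In the notation of that paper, $b(y,t)=v_{t,t}(y)$ and $\Psi_{0,t}(y)=y+tv_{0,t}(y)$.

\head{Jensen--Shannon divergence.} For laws $\sfp$ and $\sfq$, put
\[
J(\sfp,\sfq)=\KL(\sfp\,\|\,\bar\sfq)+\lambda\KL(\sfq\,\|\,\bar\sfq),\qquad \bar\sfq=\frac{\sfp+\lambda\sfq}{1+\lambda}.
\]
For $\lambda=1$, this is twice the usual Jensen--Shannon divergence. Throughout the paper,
\[
\varkappa=\log(1+1/\lambda),\qquad J_{\max}=\log(1+\lambda)+\lambda\varkappa .
\]
The difference $J(\sfp,\sfq)-J_{\max}$ is the value of a GAN game. It equals the supremum of $\int\log T\,\dd\sfp+\lambda\int\log(1-T)\,\dd\sfq$ over all discriminators $T:\R^D\to(0,1)$.

\begin{Prop}\label{prop:js}
Let $\sfp,\sfq,\sfq_0$ be positive densities.
\begin{itemize}
\item[(i)] $J(\sfp,\sfq)\le\KL(\sfp\,\|\,\sfq)$ and $0\le J_{\max}-J(\sfp,\sfq)\le2\sqrt\lambda\int\sqrt{\sfp\sfq}$.
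\item[(ii)] If $L=\sfp/\sfq_0$ and $r=\sfq/\sfq_0$, then
\[
\left|\frac{J(\sfp,\sfq)-J(\sfp,\sfq_0)}\lambda+\int(r-1)\log\Big(1+\frac L\lambda\Big)\dd\sfq_0-\frac12\int\frac{L(r-1)^2}{L+\lambda}\,\dd\sfq_0\right|\le\frac12\int|r-1|^3\,\dd\sfq_0 .
\]
\end{itemize}
\end{Prop}

This proposition is proved in Appendix \ref{app:support}. The remainder in (ii) does not involve $L$, so the expansion stays useful when $\sfp$ and $\sfq_0$ are nearly singular.

\section{Results}

We first specify the model and the estimators. We then eliminate the teacher, expand the resulting objective, and describe its minimizers.

\subsection{Assumptions}

Let $U$ be uniform on $[0,1]^d$. By a \emph{surface} we mean a measurable map $g:[0,1]^d\to\R^D$ with $\sup_u\|g(u)\|\le1$. Let $\sfq_{g,\tau}$ be the law of $g(U)+\tau Z$, where $Z\sim\cN(0,I_D)$ is independent of $U$.

\begin{As}\label{as:data}
The observations $Y_1,\dots,Y_n$ are i.i.d.\ from $\sfp^*=\sfq_{g^*,\sigma}$, where $g^*$ is a surface and $0<\smin<\sigma<1$. The mean and covariance of $g^*(U)$ are denoted by $\bar g$ and $\Sigma$.
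\end{As}

With the additional requirement $g^*\in\mathcal H^\beta([0,1]^d,\R^D,H)$, this is the relaxed manifold assumption of \citet{yakovlev2025}. Our theorems hold for every $g^*$, however smooth.

\begin{Def}[tied and free teachers]\label{def:est}
Let $\cG$ be a set of surfaces containing $g^*$, and let $\cT\subseteq[\smin,1]$ contain $\sigma$. Put $\cQ=\{\sfq_{g,\tau}:g\in\cG,\ \tau\in\cT\}$. Minimize $\widehat{\mathcal L}(\Psi^\sfq,b)$ over $\sfq\in\cQ$ and $b\in\mathcal B$, and let $\hq=\sfq_{\widehat g,\widehat\tau}$ be the output law of the selected generator. The teacher is \emph{tied} if $\mathcal B=\{b_\sfq:\sfq\in\cQ\}$. It is \emph{free} if $\mathcal B$ consists of all measurable fields.
\end{Def}

All statements apply to any measurable choice of minimizer. A routine covering argument, given in Appendix \ref{app:support}, provides the benchmark.

\begin{Prop}\label{prop:tied}
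Suppose that Assumption \ref{as:data} holds, $\cG\subseteq\mathcal H^\beta([0,1]^d,\R^D,H)$, and the interpolant is linear. With a tied teacher,
\[
\E W_2^2(\hq,\sfp^*)\lesssim D^{3/2}n^{-\beta/(2\beta+d)},
\]
where the constant depends only on $\smin$, $d$, $\beta$ and $H$.
\end{Prop}

Thus these generator classes do not themselves suffer from the curse of dimensionality. From now on the teacher is free. The high-dimensional results concern the following regime, in which $g^*$, $d$ and $\cG$ may change with $D$.

\begin{As}\label{as:regime}
The parameters $\sigma$, $\smin$ and $\lambda$ are fixed, $D\to\infty$, $n\ge D^8$, and $\log n=o(\sqrt D)$.
\end{As}

The condition $n\ge D^8$ makes sampling fluctuations negligible. We have not optimized the exponent.

\subsection{Elimination of the teacher}

\begin{Th}[self-distillation as a GAN]\label{th:js}
For every sample and every $\sfq\in\cQ$, the functional $b\mapsto\widehat{\mathcal L}(\Psi^\sfq,b)$ is minimized by the velocity field of the mixture $(\hp+\lambda\sfq)/(1+\lambda)$. Its minimum equals $C_n+\cJ(\sfq)$, where $C_n<\infty$ does not depend on $\sfq$ and
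\begin{equation}\label{eq:J}
\cJ(\sfq)=\int_0^\infty J\big(\hp^{(s)},\sfq^{(s)}\big)\,w(s)\,\dd s .
\end{equation}
\end{Th}

The proof is in Appendix \ref{app:js}. The optimal teacher equals $Tb_{\hp}+(1-T)b_\sfq$, where $T=\hp_t/(\hp_t+\lambda\sfq_t)$ is the optimal GAN discriminator. It decides whether its input came from the sample or from the generator, and returns the corresponding velocity. Once it can tell the two apart, it satisfies both terms of \eqref{eq:risk} at almost no extra cost.

Besides the parameters of $\sfq$, this field involves only the $nD$ coordinates of the sample. All results below hold for any class $\mathcal B$ containing these mixture fields. They do not conflict with \citet{yakovlev2026}, whose teachers are constrained.

\subsection{The objective in high dimension}

Define the critical noise level and the deflation level by
\[
s_*=\sigma\sqrt{\frac D{2\log n}},\qquad \vartheta=\frac{3(1+\lambda)\varkappa\,\sigma^2}{2\log n}.
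\]
For $\lambda=1$, we have $\vartheta=3\sigma^2/\log_2n$. To a candidate $\sfq=\sfq_{g,\tau}$ we associate
\[
m=\E g(U)-\bar g,\qquad M=\E(g(U)-\bar g)(g(U)-\bar g)^\top,\qquad K=M+(\tau^2-\sigma^2)I_D .
\]
The true law has $m=0$ and $K=\Sigma$. Let $\sfq_0=\cN(\bar g,\sigma^2I_D)$.

\begin{Th}[expansion of the objective]\label{th:exp}
Under Assumptions \ref{as:data} and \ref{as:regime},
\begin{equation}\label{eq:exp}
\frac{12(1+\lambda)s_*^3}{\lambda w_\infty}\big(\cJ(\sfq)-\cJ(\sfq_0)\big)=6s_*^2\|m\|^2+\|K\|_F^2-2\langle K,\Sigma-\vartheta I_D\rangle_F+o_\p(1)\,\mathcal E(\sfq),
\end{equation}
where
\[
\mathcal E(\sfq)=s_*^2\|m\|^2+\|K\|_F^2+\|\Sigma\|_F^2+\vartheta|\tr K|+\vartheta .
\]
The factor $o_\p(1)$ is uniform over all surfaces $g$ and all $\tau\in[\smin,1]$.
\end{Th}

Appendix \ref{app:exp} contains the proof. According to \eqref{eq:exp}, the generator fits $K$ to $\Sigma-\vartheta I_D$ instead of $\Sigma$.

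Informally, the reason is as follows. A noisy generated point with standardized position $\xi$ becomes distinguishable from the noisy sample when $s$ falls below $\sigma\|\xi\|/\sqrt{2\log n}$. Below this level it contributes $\lambda\varkappa$ to the divergence in \eqref{eq:J}. Points near the centre escape detection for longer, so the generator gains by moving inward. Only the noise levels above $s_*$ oppose this motion, and they mainly detect the first two moments.

The proof avoids a local analysis of the transition near $s_*$. An identity for the Mehler kernel converts the derivative under dilations into a derivative in $s$, whose integral is determined by the limits on the two sides of the transition.

\subsection{Distribution estimation}

We begin with the case where the noise level is learned, as it is in \citet{yakovlev2026}.

\begin{Th}[unknown noise level]\label{th:noise}
Suppose that Assumptions \ref{as:data} and \ref{as:regime} hold, the teacher is free, and $\cT=[\smin,1]$. Then, for every class $\cG\ni g^*$,
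\[
\widehat\tau^2=\sigma^2-(1+o_\p(1))\,\vartheta,\qquad
W_2(\hq,\sfp^*)=(1+o_\p(1))\,\frac{3(1+\lambda)\varkappa}4\cdot\frac{\sigma\sqrt D}{\log n}.
\]
Moreover, the total variation distance between $\hq$ and $\sfp^*$ tends to one in probability.
\end{Th}

The error therefore diverges throughout the regime, whereas in Proposition \ref{prop:tied} it vanishes once $n$ exceeds a fixed power of $D$. The theorem covers $\cG=\{g^*\}$, where the generator has a single scalar parameter. The constant is the same for all three interpolants. No fixed penalty weight removes the effect, since $(1+\lambda)\varkappa>1$ for every $\lambda>0$.

A natural remedy is to supply the noise level separately. The next theorem shows that the bias then passes to the surface.

\begin{Th}[known noise level]\label{th:surface}
Suppose that Assumptions \ref{as:data} and \ref{as:regime} hold, the teacher is free, and $\cT=\{\sigma\}$. Assume that $\|\Sigma\|_F^2=O(1/\log n)$ and that $\cG$ contains a surface with mean $\bar g$ and covariance $(\Sigma-\vartheta I_D)_+$. Then the matrix $\widehat M$ associated with $\widehat g$ satisfies $\|\widehat M-(\Sigma-\vartheta I_D)_+\|_F^2=o_\p(\vartheta)$, and
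\[
\int_{[0,1]^d}\|\widehat g(u)-\bar g\|^2\,\dd u=\tr(\Sigma-\vartheta I_D)_++o_\p(1).
\]
\end{Th}

Both theorems are proved in Appendix \ref{app:distr}. If all eigenvalues of $\Sigma$ are at most $\vartheta$, the conditions on $\Sigma$ and $\cG$ only require $\cG$ to contain the constant map $\bar g$. The learned surface then collapses to a point.

\begin{Rem}[collapse of a smooth curve]
Let $\lambda=1$ and $d=1$, and let $\cG$ consist of all surfaces in $\mathcal H^\beta([0,1],\R^D,H)$, with $\beta$ and $H$ fixed. Take an even $N\le D$ with $N\gtrsim\log n$ and $N^\beta=o(\sqrt D)$, and put
\[
g^*(u)=\sqrt{2/N}\;O\,(\cos2\pi ju,\ \sin2\pi ju)_{1\le j\le N/2}.
\]
Here the isometry $O:\R^N\to\R^D$ repeats each coordinate $\lfloor D/N\rfloor$ times, rescales, and pads with zeros. The coordinates of $g^*$ have amplitude at most $2/\sqrt D$ and angular frequency at most $\pi N$, so $g^*\in\cG$ for large $D$.

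We have $\bar g=0$ and $\Sigma=\Pi/N$, where $\Pi$ is a projection of rank $N$. Since $cg^*\in\cG$ for $c\in[0,1]$, Theorem \ref{th:surface} applies. The true curve has unit variance, while
\[
\int_0^1\|\widehat g(u)\|^2\,\dd u=\Big(1-\frac{3\sigma^2N}{\log_2n}\Big)_++o_\p(1).
\]
The curve is thus lost entirely when $n\le8^{\sigma^2N}$, and the base $8$ is sharp. In this case, comparing the second moments of the projections under $\Pi$ gives $W_2(\hq,\sfp^*)\ge\sqrt{\sigma^2N+1}-\sqrt{\sigma^2N+o_\p(1)}$. For $N\asymp\log n$, this is of order $1/\sqrt{\log n}$.
\end{Rem}

Finally, in fixed dimension the curse takes its classical form. Put $\nu=1$ for the linear and trigonometric interpolants, and $\nu=2$ for the diffusion interpolant.

\begin{Th}[fixed dimension]\label{th:fixed}
Fix $D>2\nu$ and a law $\sfp^*$ as in Assumption \ref{as:data}. Let the teacher be free, $\cG=\{g^*\}$ and $\cT=[\smin,1]$. As $n\to\infty$, the quantity $n^{\nu/D}(\sigma^2-\widehat\tau^2)$ converges in probability to a positive finite constant. Consequently, $W_2(\hq,\sfp^*)\asymp n^{-\nu/D}$ with probability tending to one, where the constants may also depend on $D$ and $g^*$.
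\end{Th}

The proof, with a formula for the limit, is in Appendix \ref{app:fixed}. The exponent involves the ambient dimension even though the surface is known. Since $W_2(\hq,\sfp^*)^2\le\E_{X_0}\|\Psi_{0,1}^{\hq}(X_0)-\Psi^{\sfp^*}_{0,1}(X_0)\|^2$, all our lower bounds also apply to estimation of the flow map.

\section{Conclusion}

The consistency penalty cannot replace a constraint on the teacher. With a free teacher, joint self-distillation over exact flow maps is a noisy Jensen--Shannon GAN, and a one-parameter generator already suffers from the curse of dimensionality. With a tied teacher, H\"older generator classes are learned from polynomially many samples. Our results concern global minimizers of the objective anchored at time zero. They do not cover stop-gradient training, the two-time objective of \citet{boffi2025}, or growing dimension with $\log n\gtrsim\sqrt D$. It would be interesting to determine how large the teacher can be before the deflation appears.

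\appendix

\section{Proofs of supporting propositions}\label{app:support}

\subsection{Proof of Proposition \ref{prop:js}}

Claim (i) follows from $\log(1+x)\le\sqrt x$ and the identities
\begin{align*}
\KL(\sfp\,\|\,\sfq)&=J(\sfp,\sfq)+(1+\lambda)\KL(\bar\sfq\,\|\,\sfq),\\
J_{\max}-J(\sfp,\sfq)&=\int\sfp\log\Big(1+\frac{\lambda\sfq}\sfp\Big)+\lambda\int\sfq\log\Big(1+\frac\sfp{\lambda\sfq}\Big).
\end{align*}
For (ii), write $J(\sfp,\sfq)=\int j(L,r)\,\dd\sfq_0$ with $j(L,r)=L\log\frac{(1+\lambda)L}{L+\lambda r}+\lambda r\log\frac{(1+\lambda)r}{L+\lambda r}$. Then
\[
\partial_rj(L,1)=\lambda\varkappa-\lambda\log(1+L/\lambda),\qquad\partial_r^2j(L,1)=\frac{\lambda L}{L+\lambda},\qquad|\partial_r^3j(L,u)|\le\frac\lambda{u^2}.
\]
For $u$ between $1$ and $r$, we have $|r-u|/u\le|r-1|$. Hence the integral remainder in the second-order Taylor expansion is at most $\lambda|r-1|^3/2$ in absolute value. Integrate and use $\int(r-1)\,\dd\sfq_0=0$.
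\myendproof

\subsection{Proof of Proposition \ref{prop:tied}}

The pair $(\Psi^\sfq,b_\sfq)$ has zero penalty, so $\hq$ minimizes $\frac1n\sum_i\ell_{FM}(b_\sfq,Y_i)$ over $\cQ$. Gaussian conditioning gives
\[
b_{\sfq_{g,\tau}}(y,t)=\frac{(t\tau^2-1+t)\,y+(1-t)f(y,t)}{A},\qquad A=(1-t)^2+t^2\tau^2\ge\smin^2/2,
\]
as in Proposition 3.3 of \citet{yakovlev2026}. Here $f$ is the mean of $g(u)$ under the density proportional to $\exp\{(ty^\top g(u)-t^2\|g(u)\|^2/2)/A\}$. Thus $\|b_\sfq(y,t)\|\lesssim1+\|y\|$ and $\|\nabla b_\sfq\|\lesssim1$.

Suppose that $\sup_u\|g(u)-g'(u)\|+|\tau-\tau'|\le\rho$. Differentiating along the segment between the two parameters shows that their fields differ by $O(\rho(1+\|y\|))$. Consequently, the losses $\ell_{FM}(\cdot,y)$ are $O(D+\|y\|^2)$ and differ by $O(\rho(D+\|y\|^2))$. In particular, they have sub-exponential norm $O(D)$ under $\sfp^*$.

Take $\rho=\sqrt D\,n^{-\beta/(2\beta+d)}$. We may assume $\rho\le1$, since $W_2^2(\hq,\sfp^*)\lesssim D$ always holds. A scalar H\"older ball has sup-norm entropy $O(\eps^{-d/\beta})$ at scale $\eps$ \citep[Theorem 2.7.1]{vdv1996}. Hence $\cG\times\cT$ has a $\rho$-net of log-cardinality $O(Dn^{d/(2\beta+d)})=O(n\rho^2)$. Bernstein's inequality and a union bound show that the expected uniform deviation of the empirical risk is $O(D\rho)$. Therefore,
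\[
\E\int_0^1\!\!\int\|b_{\hq}-b_{\sfp^*}\|^2\,\dd\sfp^*_t\,\dd t\lesssim D\rho .
\]
As $b_{\hq}$ is $O(1)$-Lipschitz, Gr\"onwall's lemma for the two flows started at $X_0$ gives the claim.
\myendproof

\section{Proof of Theorem \ref{th:js}}\label{app:js}

Put $s=s_t=\alpha_t/\beta_t$, which decreases from $\infty$ to $0$, and define $\omega(s_t)=\beta_t^2s_t|\dot s_t|$. For the three interpolants, $\omega(s)$ equals $s$, $\pi s/2$ and $\sqrt{1+s^2}$, respectively. Thus $\omega'=w$. With $Y=X_1+sX_0$, we have
\begin{equation}\label{eq:xdot}
X_t=\beta_tY,\qquad\dot X_t=\dot\beta_tY+\beta_t\dot s_tX_0 .
\end{equation}

\head{Pointwise minimization.} By the orthogonality property of conditional expectation and the definition of $\Psi^\sfq$,
\[
\widehat{\mathcal L}(\Psi^\sfq,b)=C_n'+\int_0^1\!\!\int\big(\hp_t\|b-b_{\hp}\|^2+\lambda\sfq_t\|b-b_\sfq\|^2\big)\,\dd x\,\dd t .
\]
By \eqref{eq:xdot}, $C_n'=\int_0^\infty\omega(s)s^{-3}\,\E\|X_1-\E[X_1\mid Y]\|^2\,\dd s$, where $X_1\sim\hp$. The expectation is bounded. It is also $O(e^{-c/s^2})$ as $s\to0$, with sample-dependent constants, because $\hp$ has finite support. Hence $C_n'<\infty$.

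The integrand is minimized by $b=(\hp_tb_{\hp}+\lambda\sfq_tb_\sfq)/(\hp_t+\lambda\sfq_t)$, which is the velocity field of the mixture. Its minimum is $\lambda\hp_t\sfq_t\|b_{\hp}-b_\sfq\|^2/(\hp_t+\lambda\sfq_t)$. For $X_1\sim\sfq$, Tweedie's formula gives $\E[X_0\mid Y=y]=-s\nabla\log\sfq^{(s)}(y)$, and likewise for $\hp$. Together with \eqref{eq:xdot}, this yields
\[
\min_b\widehat{\mathcal L}(\Psi^\sfq,b)=C'_n+\int_0^\infty\omega(s)\,s\,\mathcal I_s\,\dd s,\qquad
\mathcal I_s=\int\frac{\lambda\hp^{(s)}\sfq^{(s)}}{\hp^{(s)}+\lambda\sfq^{(s)}}\Big\|\nabla\log\frac{\hp^{(s)}}{\sfq^{(s)}}\Big\|^2 .
\]

\head{Integration by parts.} Let $J_s=J(\hp^{(s)},\sfq^{(s)})$ and $\bar\sfq=(\hp+\lambda\sfq)/(1+\lambda)$. In terms of the entropy $\mathsf h$ and the Fisher information $\mathsf I$, direct calculation gives
\[
J_s=(1+\lambda)\mathsf h(\bar\sfq^{(s)})-\mathsf h(\hp^{(s)})-\lambda\mathsf h(\sfq^{(s)}),\qquad
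\mathcal I_s=\mathsf I(\hp^{(s)})+\lambda\mathsf I(\sfq^{(s)})-(1+\lambda)\mathsf I(\bar\sfq^{(s)}).
\]
Lemma \ref{lem:tools}(i) therefore gives $\partial_sJ_s=-s\mathcal I_s$. By Proposition \ref{prop:js}(i) and the joint convexity of $\KL$,
\begin{equation}\label{eq:tail}
J_s\le W_2^2(\hp,\sfq)/(2s^2),
\end{equation}
so $J_s\to0$ as $s\to\infty$. Writing $\omega(s)=\omega(0)+\int_0^sw$ and using Tonelli's theorem, we obtain
\[
\int_0^\infty\omega(s)\,s\,\mathcal I_s\,\dd s=\omega(0)J_{0+}+\cJ(\sfq).
\]
Finally, $\sfq$ has a bounded density, so $\int\sqrt{\hp^{(s)}\sfq^{(s)}}=O(s^{D/2})$ as $s\to0$ for fixed $n$ and $D$. Proposition \ref{prop:js}(i) gives $J_{0+}=J_{\max}$, which does not depend on $\sfq$.
\myendproof

\section{Proof of Theorem \ref{th:exp}}\label{app:exp}

The functional $\cJ$ is invariant under a common translation of the sample and the candidate. We may therefore assume that $\bar g=0$ and that all surfaces are bounded by $2$. Write $Y_i=\theta_i+\sigma W_i$, where the $\theta_i$ are centred with covariance $\Sigma$, the $W_i$ are standard Gaussian, and all are independent. Put $J_s(\sfq)=J(\hp^{(s)},\sfq^{(s)})$. Assumption \ref{as:regime} implies
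\begin{equation}\label{eq:scales}
\vartheta\asymp s_*^2/D,\qquad\sqrt D/s_*^2\to0,\qquad\vartheta s_*^2\to\infty,\qquad\vartheta\sqrt D\to\infty .
\end{equation}
The argument has five steps. The lemmas it uses are proved afterwards.

\head{Small noise levels.} Since $\log n=o(D)$, we have $\min_i\|Y_i\|\ge0.95\,\sigma\sqrt D$ with probability tending to one. Work on this event, and let $A=\bigcup_i\{y:y^\top Y_i\ge\|Y_i\|^2/2\}$. For large $D$, every $s\le s_*/4$ and every candidate $\sfq$, the Gaussian tail bound gives
\[
\hp^{(s)}(A^c)\le\max_ie^{-\|Y_i\|^2/(8s^2)}\le n^{-3},\qquad
\sfq^{(s)}(A)\le\sum_i\exp\Big\{-\frac{(\|Y_i\|/2-2)^2}{2(s^2+1)}\Big\}\le n^{-2}.
\]
Hence $\int\sqrt{\hp^{(s)}\sfq^{(s)}}\le2/n$, and the same holds for $\sfq_0$. By Proposition \ref{prop:js}(i),
\begin{equation}\label{eq:small}
\int_0^{s_*/4}|J_s(\sfq)-J_s(\sfq_0)|\,w(s)\,\dd s\lesssim s_*/n=o(\vartheta s_*^{-3}).
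\end{equation}

\head{Expansion of the generator.} From now on $s\ge s_*/4$, and all bounds are uniform in $s$ and $\sfq$. Put $V=s^2+\sigma^2$ and use the coordinate $\xi=y/\sqrt V$. Then $\sfq_0^{(s)}$ becomes $\gamma=\cN(0,I_D)$. Let $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle$ denote the norm of $L^k(\gamma)$ and the inner product of $L^2(\gamma)$. Define
\[
r=\frac{\sfq^{(s)}}{\sfq_0^{(s)}},\qquad L=\frac{\hp^{(s)}}{\sfq_0^{(s)}},\qquad\Lambda=\log\Big(1+\frac L\lambda\Big),\qquad
\eps_s^2=\frac{\|m\|^2}{s^2}+\frac{\|K\|_F^2+\|\Sigma\|_F^2+\vartheta}{s^4}.
\]
Since $\|K\|_F\le4+\sqrt D$, the relations \eqref{eq:scales} give
\begin{equation}\label{eq:eps}
\eps_s=o(1),\qquad s^{-3}+D^{-1/2}s^{-2}=o(\eps_s).
\end{equation}

\begin{Lem}\label{lem:hermite}
We have $r-1=P+e$, where $P$ is a polynomial of degree at most five, both terms have $\gamma$-mean zero, $\|P\|_4\lesssim\eps_s$ and $\|e\|_4\lesssim\eps_s^2$. The second Hermite component of $P$ is $(\xi^\top K\xi-\tr K)/(2V)$, and
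\[
\|r-1\|_2^2=\frac{\|m\|^2}V+\frac{\|K\|_F^2}{2V^2}+o(\eps_s^2).
\]
For every radial function $R$ with $|R|\lesssim1$,
\begin{equation}\label{eq:radial}
\langle P,R\rangle=\frac{\tr K}{2VD}\big\langle\|\xi\|^2-D,R\big\rangle+o(\eps_s^2).
\end{equation}
\end{Lem}

\head{The threshold.} We compare the sample with its pure noise part. Put $a=\sigma/\sqrt V$. Let $k_i(\xi)$ be the density of $\cN(aW_i,(1-a^2)I_D)$ with respect to $\gamma$, that is, the Mehler kernel:
\begin{equation}\label{eq:mehler}
\log k_i(\xi)=-\frac D2\log(1-a^2)+\frac{2a\,\xi^\top W_i-a^2(\|\xi\|^2+\|W_i\|^2)}{2(1-a^2)}.
\end{equation}
Define
\[
L^0=\frac1n\sum_ik_i,\qquad\Lambda^0=\log\Big(1+\frac{L^0}\lambda\Big),\qquad\pi_i=\frac{k_i}{n(\lambda+L^0)},\qquad\psi(s)=\E\langle1,\Lambda^0\rangle .
\]
Since $\E k_i(\xi)=1$, Jensen's inequality gives $0\le\E\Lambda^0\le\varkappa$ pointwise, and so $0\le\psi\le\varkappa$.

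Let $\p^\circ$ be the law under which $\xi=aW_1+\sqrt{1-a^2}\,Z$, where $Z$ is standard Gaussian and independent of the sample. Then $\E\int Fk_1\,\dd\gamma=\E^\circ F$ for any integrable function $F$ of $\xi$ and the sample. With $\chi=\mathbf 1\{s>s_*\}$, put
\[
\eta_s=\|\Lambda-\varkappa\chi\|_2+\Big\|\frac L{L+\lambda}-\frac\chi{1+\lambda}\Big\|_2+\eta_s^\circ,\qquad
\eta_s^\circ=\Big\|\frac{1-\pi_1}{\lambda+L^0}-\frac\chi{1+\lambda}\Big\|_{L^2(\p^\circ)}.
\]

\begin{Lem}\label{lem:threshold}
We have $\eta_s\lesssim1$. For each fixed $u\ge1/4$ with $u\ne1$, it holds that $\E\eta_{us_*}\to0$ and $\psi(us_*)\to\varkappa\mathbf 1\{u>1\}$.
\end{Lem}

\head{The linear term.} The next two lemmas describe the mean and the fluctuations of $\langle P,\Lambda\rangle$.

\begin{Lem}\label{lem:mean}
It holds that
\[
\langle P,\E\Lambda\rangle=\frac\chi{1+\lambda}\frac{\langle K,\Sigma\rangle_F}{2V^2}-\frac{\tr K}{2D}\frac{s\psi'(s)}V+O\Big(\eta_s^\circ\eps_s^2+\frac{|\tr K|}{\sqrt D\,s^4}\Big)+o(\eps_s^2).
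\]
\end{Lem}

\begin{Lem}\label{lem:fluct}
Let $\Phi_s$ be the $L^2(\gamma)$-norm of the projection of $\Lambda-\E\Lambda$ onto polynomials of degree at most five. Then $\E\Phi_s^2\lesssim D^6/(ns^2)$.
\end{Lem}

\head{Integration over noise levels.} Apply Proposition \ref{prop:js}(ii) at noise level $s$. Its remainder is $O(\eps_s^3)$. Since $e$ has mean zero, $|\langle e,\Lambda\rangle|=|\langle e,\Lambda-\varkappa\chi\rangle|\lesssim\eta_s\eps_s^2$. Replacing $L/(L+\lambda)$ by $\chi/(1+\lambda)$ in the quadratic term also costs $O(\eta_s\eps_s^2)$. Moreover, $|\langle P,\Lambda-\E\Lambda\rangle|\lesssim\eps_s\Phi_s$. Lemmas \ref{lem:hermite} and \ref{lem:mean} thus give
\begin{align}\label{eq:scale}
\frac{J_s(\sfq)-J_s(\sfq_0)}\lambda&=\frac\chi{2(1+\lambda)}\Big(\frac{\|m\|^2}V+\frac{\|K\|_F^2-2\langle K,\Sigma\rangle_F}{2V^2}\Big)+\frac{\tr K}{2D}\frac{s\psi'(s)}V\notag\\
&\quad+O\Big((\eta_s+o(1))\eps_s^2+\eps_s\Phi_s+\frac{|\tr K|}{\sqrt D\,s^4}\Big).
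\end{align}
We integrate this against $w(s)\,\dd s$ over $[s_*/4,\infty)$. Note that $\eta_s$ and $\Phi_s$ do not depend on $\sfq$, and that $\eps_{us_*}^2\lesssim s_*^{-4}u^{-2}\mathcal E(\sfq)$.

By Lemma \ref{lem:threshold} and dominated convergence, $\int_{1/4}^\infty\eta_{us_*}u^{-2}\,\dd u=o_\p(1)$. By Lemma \ref{lem:fluct} and \eqref{eq:scales},
\[
\E\int_{s_*/4}^\infty\Phi_s^2\,\dd s\lesssim\frac{D^6}{ns_*}\asymp\frac{D^7}n\,\vartheta s_*^{-3}=o(\vartheta s_*^{-3}).
\]
Also, $D^{-1/2}=o(\vartheta)$. Using the Cauchy--Schwarz inequality for $\eps_s\Phi_s$, we find that the second line of \eqref{eq:scale} integrates to $o_\p(1)s_*^{-3}\mathcal E(\sfq)$.

For the first line, we have
\[
\int_{s_*}^\infty\frac wV\,\dd s\sim\frac{w_\infty}{s_*},\qquad\int_{s_*}^\infty\frac w{V^2}\,\dd s\sim\frac{w_\infty}{3s_*^3}.
\]
The function $G(s)=sw(s)/V$ satisfies $G(s)\sim w_\infty/s$ and $-G'(s)\sim w_\infty/s^2$ as $s\to\infty$. Integration by parts and Lemma \ref{lem:threshold} yield
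\[
\int_{s_*/4}^\infty G\psi'\,\dd s=-G(s_*/4)\psi(s_*/4)-\int_{s_*/4}^\infty G'\psi\,\dd s\sim\frac{w_\infty\varkappa}{s_*}.
\]
Combining these relations with \eqref{eq:small}, we get
\[
\frac{\cJ(\sfq)-\cJ(\sfq_0)}{\lambda w_\infty}=\frac1{2(1+\lambda)}\Big(\frac{\|m\|^2}{s_*}+\frac{\|K\|_F^2-2\langle K,\Sigma\rangle_F}{6s_*^3}\Big)+\frac{\varkappa\tr K}{2Ds_*}+o_\p(1)\frac{\mathcal E(\sfq)}{s_*^3}.
\]
This is \eqref{eq:exp}, because $6(1+\lambda)\varkappa s_*^2/D=2\vartheta$.
\myendproof

\subsection{Proof of Lemma \ref{lem:hermite}}

Put $\delta=\tau^2-\sigma^2$ and $T_i=\E\,g(U)^{\otimes i}$, so that $\|T_i\|_F\le2^i$. Since $|\delta|<V$, we have $r\in L^2(\gamma)$, and
\[
\int r(\xi)\,e^{z^\top\xi-\|z\|^2/2}\,\dd\gamma=e^{\delta\|z\|^2/(2V)}\;\E e^{z^\top g(U)/\sqrt V}.
\]
Comparing powers of $z$ gives, in the notation of Lemma \ref{lem:tools}(ii),
\[
r=\sum_{j,i\ge0}r_{j,i},\qquad r_{j,i}=\frac{(\delta/2V)^jV^{-i/2}}{j!\,i!}\,\mathsf H\big[\mathrm{Sym}(I_D^{\otimes j}\otimes T_i)\big].
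\]
That lemma and the inequality $(2j+i)!\le3^{2j+i}(j!)^2\,i!$ imply
\begin{equation}\label{eq:rji}
\|r_{j,i}\|_4\le\big(5\sqrt D|\delta|/V\big)^j\big(3/\sqrt V\big)^i\,\|T_i\|_F .
\end{equation}
Since $\tr M\le4$,
\[
\|K\|_F^2=\|M\|_F^2+2\delta\tr M+D\delta^2\ge\|M\|_F^2+D\delta^2/2-32/D .
\]
Hence $\sqrt D|\delta|/V$, $\|M\|_F/V$ and $\|m\|/\sqrt V$ are all $O(\eps_s)$. Set $P=P_0+r_{0,3}+r_{0,4}+r_{0,5}$, where
\[
P_0=r_{0,1}+r_{0,2}+r_{1,0}=\frac{m^\top\xi}{\sqrt V}+\frac{\xi^\top K\xi-\tr K}{2V}.
\]
By \eqref{eq:rji} and \eqref{eq:eps}, $\|P_0\|_4\lesssim\eps_s$ and $\|P-P_0\|_4\lesssim s^{-3}=o(\eps_s)$. The remaining nonconstant terms have $j\ge2$, or $j=1$ and $i\ge1$, or $j=0$ and $i\ge6$. Summing the geometric series in \eqref{eq:rji} gives $\|e\|_4\lesssim\eps_s^2$. Since $\|P_0\|_2^2=\|m\|^2/V+\|K\|_F^2/(2V^2)$, the formula for $\|r-1\|_2^2$ follows.

To prove \eqref{eq:radial}, average $P$ over the orthogonal group. The odd components vanish, and $K$ becomes $(\tr K/D)I_D$. The tensor $T_4$ becomes $\E\|g(U)\|^4\cdot\E\Theta^{\otimes4}$, where $\Theta$ is uniform on the unit sphere. As $\|\E\Theta^{\otimes4}\|_F^2=\E\Theta_1^4\le3/D^2$, the averaged fourth component has norm $O(D^{-1}s^{-4})=o(\eps_s^2)$.
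\myendproof

\subsection{Proof of Lemma \ref{lem:threshold}}

The bound $\eta_s\lesssim1$ follows from $\Lambda^2\le L/\lambda$ and $\int L\,\dd\gamma=1$. For the limits, we use the truncation argument of \citet{han1993}. Under $\p^\circ$,
\[
\log k_1=-\frac D2\log(1-a^2)+\frac{a^2}2(\|W_1\|^2-\|Z\|^2)+a\sqrt{1-a^2}\,W_1^\top Z .
\]
The first term is the mean, and the variance is $Da^2$. At $s=us_*$, we have $Da^2/2\sim u^{-2}\log n$. Thus $\log k_1/\log n\to u^{-2}$ in $\p^\circ$-probability.

Fix $c$ strictly between $1$ and $u^{-2}$, and split each $k_i$ according to whether $k_i\le n^c$. If $u>1$, the average of the truncated terms has variance at most $n^{c-1}$ at every $\xi$. Hence
\[
\E\|L^0-1\|_1\le n^{(c-1)/2}+2\p^\circ(k_1>n^c)\to0 .
\]
If $u<1$, Markov's inequality and a union bound give
\[
\E\|\min(L^0,1)\|_1\le\p^\circ(k_1\le n^c)+n^{1-c}\to0 .
\]
Shifting a Gaussian kernel of width $s$ by $\theta_i$ changes it by at most $2/s$ in $L^1$, so $\|L-L^0\|_1\le2/s$. Therefore, both $L$ and $L^0$ tend to $\chi$ in $\p\otimes\gamma$-probability. They have mean one, so $\Lambda^2$ and $\Lambda^0$ are uniformly integrable. This proves the claims for $\psi$ and for the first two terms of $\eta_s$.

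The variable defining $\eta_s^\circ$ is bounded, so convergence in $\p^\circ$-probability suffices. If $u<1$, then $L^0\ge k_1/n\to\infty$. If $u>1$, then $\pi_1\le k_1/(n\lambda)\to0$ and, by exchangeability, for every $t>0$,
\[
\p^\circ(|L^0-1|>t)=\E\int L^0\,\mathbf 1\{|L^0-1|>t\}\,\dd\gamma\le(1+1/t)\,\E\|L^0-1\|_1\to0 .
\]
In both cases $\eta^\circ_{us_*}\to0$.
\myendproof

\subsection{Proof of Lemma \ref{lem:mean}}

\noindent\textbf{Removing the surface.}\quad
For $h\in[0,1]$, define $k_i^h$, $L^h$, $\Lambda^h$ and $\pi_i^h$ as above, but for the sample $\sigma W_i+h\theta_i$. Then $\Lambda^1=\Lambda$. Put $Z_i^h=(\sqrt V\xi-\sigma W_i-h\theta_i)/s$ and $x_i=\theta_i^\top Z_i^h$. We have $\partial_h^jk_i^h=s^{-j}B_{ij}k_i^h$, where
\[
B_{i1}=x_i,\qquad B_{i2}=x_i^2-\|\theta_i\|^2,\qquad B_{i3}=x_i^3-3\|\theta_i\|^2x_i .
\]
With $B_j=\sum_i\pi_i^hB_{ij}$, it follows that
\[
\partial_h\Lambda^h=\frac{B_1}s,\qquad\partial_h^2\Lambda^h=\frac{B_2-B_1^2}{s^2},\qquad\partial_h^3\Lambda^h=\frac{B_3-3B_1B_2+2B_1^3}{s^3}.
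\]
Since $\sum_i\pi_i^h\le1$ and $\pi_i^h\le k_i^h/(n\lambda)$, H\"older's inequality gives
\[
|\partial_h^3\Lambda^h|\lesssim\frac1{ns^3}\sum_ik_i^h(1+|x_i|)^3 .
\]
Under the measure $k_1^h\,\dd\gamma\,\dd\p$, the vector $Z_1^h$ is standard Gaussian and independent of $\theta_1$. The vector $\xi$ is a standard Gaussian plus an independent shift of norm at most $2/s$, so its density has bounded $L^2(\gamma)$-norm. Two applications of the Cauchy--Schwarz inequality yield
\[
\E\langle|P|,|\partial_h^3\Lambda^h|\rangle\lesssim s^{-3}\|P\|_4=o(\eps_s^2).
\]

At $h=0$, the variables $\pi_i$ and $Z_i^0$ do not depend on the $\theta_j$. Averaging over the $\theta_j$ turns $B_1$ into zero and $B_2-B_1^2$ into
\[
\sum_i\pi_i(1-\pi_i)Q(Z_i^0)-\tr\Sigma\sum_i\pi_i^2,\qquad Q(z)=z^\top\Sigma z-\tr\Sigma .
\]
Taylor's formula and exchangeability now give
\begin{equation}\label{eq:three}
\langle P,\E\Lambda\rangle=\langle P,\E\Lambda^0\rangle+\frac1{2s^2}\E^\circ\Big[P(\xi)Q(Z)\frac{1-\pi_1}{\lambda+L^0}\Big]-\frac{\tr\Sigma}{2s^2}\Big\langle P,\E\sum_i\pi_i^2\Big\rangle+o(\eps_s^2).
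\end{equation}

The function $\E\sum_i\pi_i^2$ is radial and takes values in $[0,1]$. By \eqref{eq:radial}, the third term of \eqref{eq:three} is $O(|\tr K|D^{-1/2}s^{-4})+o(\eps_s^2)$.

In the second term, replacing $(1-\pi_1)/(\lambda+L^0)$ by $\chi/(1+\lambda)$ costs at most $s^{-2}\|P\|_4\|Q\|_4\,\eta_s^\circ\lesssim\eta_s^\circ\eps_s^2$. We also have $\E^\circ[Q(Z)\mid\xi]=(s^2/V)Q(\xi)$ and $\langle P,Q\rangle=\langle K,\Sigma\rangle_F/V$. The second term therefore equals
\[
\frac\chi{1+\lambda}\frac{\langle K,\Sigma\rangle_F}{2V^2}+O(\eta_s^\circ\eps_s^2).
\]

\head{Dilations and the noise level.} The function $\E\Lambda^0$ is bounded and radial. In view of \eqref{eq:radial}, it remains to prove that
\begin{equation}\label{eq:dilation}
\big\langle\|\xi\|^2-D,\E\Lambda^0\big\rangle=-s\psi'(s)+O(\sqrt D/s^2).
\end{equation}
The derivatives of $\Lambda^0$ in $\xi$ and $s$ grow at most polynomially in $(\xi,W_1,\dots,W_n)$, locally uniformly in $s$. Gaussian integration by parts and differentiation under the integral give
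\[
\big\langle\|\xi\|^2-D,\E\Lambda^0\big\rangle=\E^\circ\,\frac{\xi^\top\nabla_\xi\log k_1}{\lambda+L^0},\qquad\psi'(s)=\E^\circ\,\frac{\partial_s\log k_1}{\lambda+L^0},
\]
where $\partial_s$ is taken at fixed $\xi$ and $W_1$. Since $s\partial_s=-a(1-a^2)\partial_a$, formula \eqref{eq:mehler} yields
\begin{align*}
(\xi^\top\nabla_\xi+s\partial_s)\log k_1&=\frac{a^2\|W_1\|^2-a^3\xi^\top W_1}{1-a^2}-Da^2\\
&=a^2(\|W_1\|^2-D)-\frac{a^3}{\sqrt{1-a^2}}\,W_1^\top Z .
\end{align*}
The last expression has $L^1(\p^\circ)$-norm $O(a^2\sqrt D)$, which proves \eqref{eq:dilation}.
\myendproof

\subsection{Proof of Lemma \ref{lem:fluct}}

Let $F$ be a polynomial of degree at most five with $\|F\|_2=1$. Replace $Y_1$ by an independent copy $Y_1'$, and let $\Lambda'$ be the resulting function. Denote by $\phi$ and $\phi'$ the densities of $\cN(Y_1,s^2I_D)$ and $\cN(Y_1',s^2I_D)$. We have $\int(\sqrt\phi-\sqrt{\phi'})^2\le\|Y_1-Y_1'\|^2/(4s^2)$. Hence, by the Cauchy--Schwarz inequality,
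\[
\langle F,\Lambda-\Lambda'\rangle^2\le\Big(\frac1{n\lambda}\int|F(y/\sqrt V)|\,|\phi-\phi'|\,\dd y\Big)^2\lesssim\frac{\|Y_1-Y_1'\|^2}{n^2s^2}\int F(y/\sqrt V)^2(\phi+\phi')\,\dd y .
\]
The expectation of the right-hand side is $O(Dn^{-2}s^{-2})\langle F^4,\E L\rangle^{1/2}$. Here $\|\E L\|_2\lesssim1$, and $\|F\|_8\lesssim1$ by Lemma \ref{lem:tools}(ii). Lemma \ref{lem:tools}(iii) gives $\Var\langle F,\Lambda\rangle\lesssim D/(ns^2)$. Summing over an orthonormal basis, which has $O(D^5)$ elements, proves the lemma.
\myendproof

\section{Proofs of Theorems \ref{th:noise} and \ref{th:surface}}\label{app:distr}

By Theorem \ref{th:js}, the law $\hq$ minimizes $\cJ$ over $\cQ$. Expansion \eqref{eq:exp} is uniform, so it may be evaluated at $\hq$.

\subsection{Proof of Theorem \ref{th:noise}}

Put $\delta=\tau^2-\sigma^2$. Then $\|K\|_F^2=D\delta^2+O(1)$, $\tr K=D\delta+O(1)$ and $\langle K,\Sigma\rangle_F=O(1)$. Since $D\vartheta^2\to\infty$, the right-hand side of \eqref{eq:exp} equals
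\[
(1+o_\p(1))\big(6s_*^2\|m\|^2+D(\delta+\vartheta)^2\big)-(1+o_\p(1))D\vartheta^2 .
\]
For large $D$, the candidate with $g=g^*$ and $\delta=-\vartheta$ belongs to $\cQ$ and makes the first term vanish. Comparison with it gives $(\widehat\tau^2-\sigma^2+\vartheta)^2=o_\p(\vartheta^2)$, which is the first claim.

Next, $W_2(\sfq_{g,\tau},\cN(0,\tau^2I_D))\le1$ for every surface $g$. Therefore,
\[
W_2(\hq,\sfp^*)=\sqrt D\,|\widehat\tau-\sigma|+O(1)=(1+o_\p(1))\frac{\sqrt D\,\vartheta}{2\sigma}.
\]
Finally, if $X\sim\sfq_{g,\tau}$, then $\E(\|X\|^2-D\tau^2)^2\lesssim D$. Since $D\vartheta/\sqrt D\to\infty$, Chebyshev's inequality shows that the ball $\{\|x\|^2\le D(\sigma^2-\vartheta/2)\}$ has mass $1-o_\p(1)$ under $\hq$ and mass $o(1)$ under $\sfp^*$.
\myendproof

\subsection{Proof of Theorem \ref{th:surface}}

Now $K=M$ is positive semidefinite and $\tr M\le4$. Put $S=(\Sigma-\vartheta I_D)_+$ and $S'=(\vartheta I_D-\Sigma)_+$. Then $\Sigma-\vartheta I_D=S-S'$, $\langle S,S'\rangle_F=0$ and $\|S\|_F^2\le\|\Sigma\|_F^2=O(\vartheta)$. The right-hand side of \eqref{eq:exp} equals
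\[
(1+o_\p(1))\big(6s_*^2\|m\|^2+\|M-S\|_F^2\big)+2\langle M,S'\rangle_F-\|S\|_F^2+o_\p(\vartheta),
\]
where $\langle M,S'\rangle_F\ge0$. Comparison with the candidate having $m=0$ and $M=S$ yields
\[
\|\widehat M-S\|_F^2+\langle\widehat M,S'\rangle_F=o_\p(\vartheta).
\]
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\vartheta/2$. Its rank is at most $2/\vartheta$, because $\tr\Sigma\le1$. Moreover, $\Pi S=S$ and $S'\succeq\frac\vartheta2(I_D-\Pi)$. Hence
\[
|\tr\widehat M-\tr S|\le\sqrt{2/\vartheta}\,\|\widehat M-S\|_F+\frac2\vartheta\langle\widehat M,S'\rangle_F=o_\p(1).
\]
Since $\tr\widehat M=\int\|\widehat g-\bar g\|^2$, the theorem follows.
\myendproof

\section{Proof of Theorem \ref{th:fixed}}\label{app:fixed}

Here constants may depend on $D$ and $g^*$. Write $\sfp=\sfp^*$ and $V=s^2+\sigma^2$. Let $\cJ(\delta)$ be the objective at $\tau^2=\sigma^2+\delta$, and let $\widehat\delta$ be its minimizer.

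\head{Consistency.} By \eqref{eq:tail} and $J\le J_{\max}$, we have $\cJ(\widehat\delta)\le\cJ(0)\lesssim W_2(\hp,\sfp)\to0$ almost surely. The divergence in \eqref{eq:J} is nonincreasing in $s$, so both $J(\hp^{(1)},\hq^{(1)})$ and $J(\hp^{(1)},\sfp^{(1)})$ tend to zero. By Pinsker's inequality, $\hq^{(1)}\to\sfp^{(1)}$ in total variation. Comparing characteristic functions near the origin gives $\widehat\delta\to0$.

\head{Quadratic expansion.} Norms and inner products in this step refer to $\sfp^{(s)}$. Put
\[
L=\hp^{(s)}/\sfp^{(s)},\qquad\Lambda=\log(1+L/\lambda),\qquad F_s=\Delta\sfp^{(s)}/(2\sfp^{(s)}),
\]
where $\Delta$ is the Laplacian. Let $Y=g^*(U)+\sqrt V\xi$, with $\xi\sim\cN(0,I_D)$ independent of $U$. The ratio $r=\sfq_{g^*,\tau}^{(s)}/\sfp^{(s)}$ is the conditional expectation, given $Y$, of the likelihood ratio of $\cN(0,(1+\delta/V)I_D)$ to $\cN(0,I_D)$ at $\xi$. Likewise, $F_s(Y)=\E[\|\xi\|^2-D\mid Y]/(2V)$.

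The bound \eqref{eq:rji} with $i=0$ does not use Assumption \ref{as:regime}. Together with the conditional Jensen inequality, it gives, for $|\delta|\le\sigma^2/(10\sqrt D)$,
\[
\|F_s\|_4\lesssim V^{-1},\qquad\|r-1-\delta F_s\|_4\lesssim\delta^2V^{-2}.
\]
The quantity $\|\Lambda-\varkappa\|_2+\|\frac L{L+\lambda}-\frac1{1+\lambda}\|_2$ is bounded. For each $s>0$, it tends to zero in mean by the law of large numbers and uniform integrability. Proposition \ref{prop:js}(ii) and dominated convergence now yield, uniformly in such $\delta$,
\[
\frac{\cJ(\delta)-\cJ(0)}\lambda=\delta A_n+\frac{B+o_\p(1)}{2(1+\lambda)}\,\delta^2+O(|\delta|^3),
\]
where
\[
A_n=\int_0^\infty\langle F_s,\varkappa-\Lambda\rangle\,w(s)\,\dd s=o_\p(1),\qquad B=\int_0^\infty\|F_s\|_2^2\,w(s)\,\dd s\in(0,\infty).
\]
Comparing $\widehat\delta$ with $\delta_0=-(1+\lambda)A_n/B$ gives $(\widehat\delta-\delta_0)^2\le o_\p(1)(\widehat\delta^2+\delta_0^2)$. Hence
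\begin{equation}\label{eq:delta}
\widehat\delta=-(1+o_\p(1))(1+\lambda)A_n/B .
\end{equation}

\head{Fluctuations of $A_n$.} Replacing $Y_1$ by an independent copy changes $\langle F_s,\Lambda\rangle$ by at most $(n\lambda)^{-1}\int|F_s|(\phi+\phi')$, with $\phi$ and $\phi'$ as in the proof of Lemma \ref{lem:fluct}. Lemma \ref{lem:tools}(iii) gives $\Var\langle F_s,\Lambda\rangle\lesssim\|F_s\|_2^2/n$. By Minkowski's inequality, $A_n$ has standard deviation $O(n^{-1/2})=o(n^{-\nu/D})$.

\head{The mean of $A_n$.} We have $\E L(y)=1$ and $\Var L(y)\lesssim1/(ns^D\sfp^{(s)}(y))$. Consequently,
\[
0\le\varkappa-\E\Lambda(y)\lesssim\min\big\{1,(ns^D\sfp^{(s)}(y))^{-1/2}\big\}.
\]
In addition, $|F_s(y)|\lesssim V^{-1}(1+\|y\|^2/V)$ and $\sfp^{(s)}(y)\lesssim V^{-D/2}e^{-\|y\|^2/(4V)}$. The range $s\ge1$ therefore contributes $O(n^{-1/2})$ to $\E A_n$.

For $s\le1$, substitute $s=n^{-1/D}u$, and note that $w(s)\sim w_0s^{\nu-1}$ as $s\to0$, with $w_0>0$. The integrand of $n^{\nu/D}\E A_n$ in the variables $(u,y)$ is then dominated by
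\[
Cu^{\nu-1}\min\{1,u^{-D/2}\}\,e^{-c\|y\|^2},
\]
which is integrable because $D>2\nu$.

Let $\varphi$ be the standard Gaussian density. Define $S_t=t^{-1}\sum_x\varphi(x)$, where $x$ ranges over a Poisson process of intensity $t$ in $\R^D$. For fixed $u$, $y$ and $z>0$, with $t=u^D\sfp(y)$,
\[
\E e^{-zL(y)}=\Big(1-\frac{u^D}n\int\big(1-e^{-z\varphi(x)/(u^D\sfp^{(s)}(y))}\big)\sfp(y+sx)\,\dd x\Big)^n\to\exp\Big\{-t\int\big(1-e^{-z\varphi/t}\big)\Big\}=\E e^{-zS_t}.
\]
Since $\E L(y)=1$, the variables $\Lambda(y)$ are uniformly integrable. It follows that $\varkappa-\E\Lambda(y)\to\Gamma(u^D\sfp(y))$, where $\Gamma(t)=\varkappa-\E\log(1+S_t/\lambda)$. The variable $S_t$ is nondegenerate with mean one, so $\Gamma>0$ by strict concavity.

Apply dominated convergence, rescale $u$, and integrate by parts in $y$. The Gaussian tails of $\sfp$ remove the boundary terms, and we obtain
\begin{align*}
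n^{\nu/D}\E A_n\to A&:=\frac{w_0}2\int_0^\infty u^{\nu-1}\Gamma(u^D)\,\dd u\int\sfp^{-\nu/D}\Delta\sfp\\
&\phantom{:}=\frac{w_0\nu}{2D}\int_0^\infty u^{\nu-1}\Gamma(u^D)\,\dd u\int\sfp^{1-\nu/D}\|\nabla\log\sfp\|^2\in(0,\infty).
\end{align*}
By \eqref{eq:delta}, $n^{\nu/D}(\sigma^2-\widehat\tau^2)\to(1+\lambda)A/B$ in probability. Finally, comparing second moments and coupling the two laws through the same $(U,Z)$ give
\[
\Big|\sqrt{\tr\Sigma+D\sigma^2}-\sqrt{\tr\Sigma+D\widehat\tau^2}\Big|\le W_2(\hq,\sfp)\le\sqrt D\,|\sigma-\widehat\tau| ,
\]
which proves the last claim.
\myendproof

\section{Tools from probability theory}

\begin{Lem}\label{lem:tools}
\begin{itemize}
\item[(i)] \textup{(De Bruijn's identity; see \citealp{barron1986}.)} Let $\mathsf h(\sfp)=-\int\sfp\log\sfp$ and $\mathsf I(\sfp)=\int\|\nabla\sfp\|^2/\sfp$. If $\sfp$ is a law with finite second moment, then $\partial_s\mathsf h(\sfp^{(s)})=s\,\mathsf I(\sfp^{(s)})$ for all $s>0$.
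\item[(ii)] \textup{(Hermite expansion and hypercontractivity; see \citealp{janson1997}.)} For a symmetric $k$-tensor $T$, let $\mathsf H[T]$ be the element of the $k$-th Hermite space of $\gamma=\cN(0,I_D)$ satisfying $\int\mathsf H[T]\,e^{z^\top\xi-\|z\|^2/2}\,\dd\gamma=\langle T,z^{\otimes k}\rangle_F$ for all $z$. These spaces form an orthogonal decomposition of $L^2(\gamma)$, and $\|\mathsf H[T]\|_2=\sqrt{k!}\,\|T\|_F$. Every polynomial $F$ of degree at most $k$ satisfies $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ for $q\ge2$.
\item[(iii)] \textup{(Efron--Stein inequality; \citealp[Theorem 3.1]{boucheron2013}.)} Let $X$ be a square-integrable symmetric function of i.i.d.\ variables $Y_1,\dots,Y_n$. Let $X'$ be obtained by replacing $Y_1$ with an independent copy. Then $\Var X\le\frac n2\,\E(X-X')^2$.
\end{itemize}
\end{Lem}

\end{document}
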